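# Poisoning-Robust Linear Regression for Arbitrary Features, Given Clean Unlabeled Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models are often trained on data to which an adversary can add examples. Efficient defenses against this kind of poisoning rely on Gaussian, sub-Gaussian or moment assumptions about the features. We show that these assumptions can be dropped if the learner also sees clean *unlabeled* inputs, such as those on which it is asked to predict. Our learner runs in polynomial time for every feature distribution and tolerates any ratio $\gamma<1$ of inserted to clean examples. Its sample size depends on the approximate rank $k$ of the features and not on their dimension. Without noise, it recovers the model exactly up to the information-theoretic threshold. With Gaussian noise, it reaches total variation error $O(\gamma\log^{3/2}(1/\gamma))$, which is optimal up to the logarithmic factor. The unlabeled inputs are necessary: if learning parity with noise is subexponentially hard, no polynomial-time learner with only $k^{1-\Omega(1)}$ of them can guarantee a constant advantage over guessing.

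## 1 Introduction

Training data are often collected from sources that an attacker can write to. The attacker may be unable to erase honest records, but can contribute records of its own, choosing both features and labels. One such record can move a least squares fit arbitrarily far.

Early defenses assumed independent sub-Gaussian features [3]. Liu, Li, Vorobeychik and Oprea [1] sought a defense that assumes only that the feature matrix is close to low rank. They found the exact threshold for noise-free recovery and proposed trimmed principal component regression. The estimators they analyze take exponential time. Their efficient version, later developed into TRIM [2], is only guaranteed to converge locally. Polynomial-time methods found since then again restrict the feature distribution.

We show that the tractability of their problem depends on whether the learner sees the inputs it must predict on. Without these inputs the problem is cryptographically hard, whatever form the predictor takes. With them it is solvable in polynomial time, with nearly optimal error.

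The reason is that insertions can only add mass. Wherever poison dominates the training set, there are too many training points relative to the test inputs. It is enough to detect this excess in second moments, provided they are measured at the right scale. Once the excess is removed, a semidefinite relaxation of trimmed regression succeeds.

Our main contributions are as follows.

- **A polynomial-time defense for every feature distribution.** For any $\rho\in[\gamma,1)$, the learner marks about a $\gamma/\rho$ fraction of inputs as unreliable. Its squared error on the rest is $O(\rho\sigma^2/(1-\rho)^2)$ in a well-specified model with noise variance $\sigma^2$ (Theorem 1). This trade-off is optimal up to constants when $\rho$ is bounded away from 1.
- **Recovery whenever recovery is possible.** Without noise, the threshold of [1] is attained in polynomial time (Theorem 2). With Gaussian noise, a single linear model attains total variation error $\tilde O(\gamma)$, with no inputs set aside (Theorem 3).
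- **A computational separation.** The problem is hard if the unlabeled inputs are too few, if they are themselves poisoned, or if the attacker can overwrite labels (Theorem 4).

**Related Work:** Efficient regression with corrupted features is known for Gaussian [5, 8], sub-Gaussian [7] and certifiably hypercontractive [4, 6] distributions. These algorithms need no unlabeled data and also tolerate replacements. Theorem 4 shows that neither advantage extends to all distributions. Hardt and Moitra [11] proved related hardness for subspace recovery.

For arbitrary features, Chen, Koehler, Moitra and Yau [9] handle labels corrupted at *random* positions, as do Diakonikolas, Park and Tzamos [10] in the noise-free case. Neither allows the attacker to choose features. To our knowledge, no earlier polynomial-time algorithm tolerates a constant fraction of adversarial examples for every feature distribution, with or without unlabeled data.

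Several of our tools come from earlier work. Trimming under a spectral constraint, and relaxing it to reach breakdown point $1/2$, is due to [9]. Adding the normal equations to a relaxation follows [6]. Filtering against a reference sample is used in [12, 13], for tame or hypercontractive reference distributions. We remove that restriction with a leverage cap in the style of [15, 16], recomputed after every removal. Abstention guided by test inputs appears in [14]. Our hardness proof adapts an interpolation argument from [17, 18].

## 2 Problem Setup and Solution Overview

The data are generated as follows.

1. **Features:** $x=x_\star+\nu\in\mathbb R^m$, where $x_\star$ lies in an unknown $k$-dimensional subspace and $\mathbb E\|\nu\|^2\le\tau^2$. Nothing else is assumed, and $x_\star$ need not have finite moments. Every distribution qualifies with $k=m$.
2. **Labels:** $y=\langle\beta,x\rangle+h+e$, where $\mathbb E[e\mid x]=0$, $\mathbb Ee^2\le\sigma^2$ and $\mathbb Eh^2\le\zeta^2$. The term $h$ is arbitrary misspecification. The model of [1] has $h=-\langle\beta,\nu\rangle$.
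3. **Reference inputs:** the learner receives $n'$ independent copies of $x$, without labels.
4. **Poisoning:** $n$ further independent examples $(x,y)$ are drawn. An attacker who sees everything inserts at most $\gamma n$ arbitrary examples and reorders the rows.

The learner knows $n,\gamma,k$ and an upper bound $\tau>0$. Running times are polynomial in the input length and $\log(1/\tau)$. So $\tau$ can be taken exponentially small when the rank is exactly $k$. A deployed learner can use its first $n'$ queries as reference inputs.

The label noise enters through the part of its variance carried by its largest $\gamma$ fraction:
$$\sigma_\gamma^2=\min_{\theta\ge0}\big\{\gamma\theta+\mathbb E(e^2-\theta)_+\big\}=\max\big\{\mathbb E[we^2]:0\le w\le1,\ \mathbb Ew\le\gamma\big\}.$$
Always $\gamma\,\mathbb Ee^2\le\sigma_\gamma^2\le\sigma^2$. For Gaussian noise, taking $\theta=2\sigma^2\ln(1/\gamma)$ gives $\sigma_\gamma^2=O(\sigma^2\gamma\log(2/\gamma))$.

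No learner can bound the unrestricted loss $\mathbb E\langle\hat\beta-\beta,x\rangle^2$ for all distributions [4, 9]. If a feature is nonzero with probability below $\gamma$, the attacker can make its coefficient unidentifiable. The unrestricted bound in [1, Lemma 1] therefore needs an additional hypothesis. We allow an exceptional set, and require the learner to identify it.

**Definition 1.** Let $\hat\beta$ be a model and $\mathcal R\subseteq\mathbb R^m$ a region with an efficient membership test. The pair is *$(\mu,\mathcal E)$-accurate* if
$$\Pr[x\notin\mathcal R]\le\mu\qquad\text{and}\qquad\mathbb E\big[1_{\mathcal R}(x)\langle\hat\beta-\beta,x\rangle^2\big]\le\mathcal E.$$

Let $D$ be the law of $(x,y)$. The measures $C$ and $A$ put mass $1/n$ on each clean row and each inserted row, respectively. The learner sees $P=C+A$. Let $U$ be the empirical distribution of the reference inputs. We write $P[f]=\int f\,dP$, and $\|v\|_S^2=v^\top Sv$.

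### 2.1 Solution overview and paper organization

The learner has three steps. It projects onto a subspace whose dimension does not depend on $m$ (Section 3). It then finds weights under which poison supplies less than half of the second moment in every direction (Section 4). Finally, it solves a semidefinite program (Section 5). Section 6 gives the lower bounds, and the proofs are in the appendices. We treat convex programs as solved exactly, and Appendix E accounts for numerical error.

## 3 Robust Subspace Recovery

The subspace is computed from reference inputs alone, so the attacker cannot influence it. Since $x$ may have no moments, we use the span of a sample.

Let $N=\lceil16k/\delta^4\rceil$ and set aside $2N$ reference inputs $u_1,\dots,u_{2N}$. Choose $j$ uniformly from $\{N,\dots,2N-1\}$. Let $\Pi$ be the orthogonal projection onto the span of $u_1,\dots,u_j$, and put
$$\mathcal N=\{x:\|x-\Pi x\|^2\le8\tau^2/\delta^2\}.$$

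**Lemma 1.** With probability at least $1-\delta$,
$$\Pr[x\notin\mathcal N]\le\delta\qquad\text{and}\qquad\mathbb E\big[1_{\mathcal N}(x)\langle\beta,x-\Pi x\rangle^2\big]\le\delta\tau^2\|\beta\|^2.$$

## 4 Filtering Against Unlabeled Inputs

We now work in $\mathbb R^d$, with an arbitrary feature distribution and labels as in Section 2. Fix $0<\gamma\le\rho<1$, $\delta\in(0,1)$ and a ridge parameter $\lambda>0$. Set
$$\alpha=\frac{\delta\gamma(1-\rho)}{100},\qquad L=\frac{8d}{\delta},\qquad\kappa=\frac{\rho+\alpha}{1+\rho}<\frac12,\qquad t=\lfloor2\gamma n\rfloor.$$

### 4.1 Capping leverage

Second moments of an arbitrary distribution cannot be estimated from samples. They can be estimated once points of large leverage are scaled down.

**Lemma 2.** Given a region $K$, one can compute in polynomial time a matrix $H\succ0$ such that
$$\omega(x)=1_K(x)\min\Big\{1,\frac{L}{x^\top H^{-1}x}\Big\},\qquad S=\lambda I+U[\omega xx^\top]$$
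satisfy $H/2\preceq S\preceq2H$. Consequently,
$$\omega(x)\langle v,x\rangle^2\le2L\|v\|_S^2\ \text{ for all }v,x,\qquad U(\{0<\omega<1\})\le\delta/4.\tag{1}$$

### 4.2 Removing excess mass

**Algorithm 1 (Filter).** Start with $K=\mathbb R^d$.

1. Compute $\omega$ and $S$ by Lemma 2, and let $T=\lambda I+P[\omega xx^\top]$.
2. If $T\preceq(1+\rho)S$, return $\omega,S,T$.
3. Otherwise find $v$ with $\|v\|_T^2>(1+\rho)\|v\|_S^2$. Among the sets $F=\{x:\omega(x)\langle v,x\rangle^2>\theta\}$ with $\theta\ge0$, choose one maximizing $P(F)-(1+\rho-\alpha)U(F)$.
4. Replace $K$ by $K\setminus F$ and go to step 1.

A removal can shrink the second moment in some direction by an arbitrarily large factor, exposing poison at a smaller scale. This is why the cap is recomputed in every round. Capped points are not discarded, so the loss $\delta/4$ in (1) is paid only once.

**Lemma 3.** Algorithm 1 makes at most $4L/\alpha$ removals. If $n,n'\ge\operatorname{poly}(d/\alpha)$, then with probability at least $1-\delta$ the following hold for every attack and every $\lambda>0$.

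(a) $\Pr[\omega(x)<1]\le\gamma/\rho+\delta$.

(b) $D[\omega xx^\top]\preceq2S$.

(c) There is a set $\mathcal G$ of clean rows whose complement $\mathcal B$ in the training set satisfies $|\mathcal B|\le t$ and $\frac1n\sum_{i\in\mathcal B}\omega(x_i)x_ix_i^\top\preceq\kappa T$.

## 5 Spectrally Trimmed Regression

### 5.1 The relaxation

Let $a_i=\omega(x_i)/n$, so that $T=\lambda I+\sum_ia_ix_ix_i^\top$. In $\mathbb R^{d+1}$, let $z_i=(x_i,-y_i)$ and $o=(0,\dots,0,1)$. Let $J$ be the $d\times(d+1)$ matrix $[\,I\ \ 0\,]$.

The variables are symmetric matrices $M$ and $M_i$ of order $d+1$. The intended solution has $M=(b,1)(b,1)^\top$ for a model $b$. It has $M_i=M$ if row $i$ is kept and $M_i=0$ if it is trimmed. We minimize the sum of the $t$ largest numbers $a_iz_i^\top M_iz_i$, subject to
$$0\preceq M_i\preceq M,\qquad o^\top Mo=1,\tag{2}$$
$$\textstyle\sum_io^\top(M-M_i)o\le t,\tag{3}$$
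$$\textstyle\sum_ia_ix_ix_i^\top\otimes(M-M_i)\preceq\kappa\,T\otimes M,\tag{4}$$
$$\textstyle\lambda JM+\sum_ia_ix_iz_i^\top M_i=0.\tag{5}$$
The output is $\hat\beta=JMo$.

Constraint (3) limits the number of trimmed rows, as in [1]. Constraint (4) prevents trimming from erasing a direction. Constraint (5) expresses the normal equations on the kept rows.

**Lemma 4.** Suppose the rows split into $\mathcal G$ and $\mathcal B$, with $|\mathcal B|\le t$ and $\sum_{\mathcal B}a_ix_ix_i^\top\preceq\kappa T$, where $\kappa<1/2$. Let $b^\circ$ minimize $\lambda\|b\|^2+\sum_{\mathcal G}a_i(y_i-\langle b,x_i\rangle)^2$. Let $\Psi(b)$ be the sum of the $t$ largest terms $a_i(y_i-\langle b,x_i\rangle)^2$ with $i\in\mathcal G$. Then the program is feasible, and
$$\|\hat\beta-b^\circ\|_T^2\le\frac{4\kappa}{(1-2\kappa)^2}\,\Psi(b^\circ).$$

This lemma is deterministic. Combined with the filter, it gives the following bound.

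**Lemma 5.** The event in Lemma 3 can be chosen so that, on it,
$$\|\hat\beta-\beta\|_S^2=O\!\left(\frac{\rho\sigma_\gamma^2+\zeta^2+\lambda\|\beta\|^2}{(1-\rho)^2}\right).$$

### 5.2 The learner and its guarantees

**Algorithm 2.** Run the following steps with accuracy $\delta/2$ and $\lambda=\delta\tau^2$.

1. Compute $\Pi$ and $\mathcal N$. Replace each row $(x,y)$ by $1_{\mathcal N}(x)\cdot(\Pi x,y)$, and map the unused reference inputs in the same way.
2. Run Algorithm 1 in the range of $\Pi$.
3. Solve (2)–(5). Return $\hat\beta$ and $\mathcal R=\{x\in\mathcal N:\omega(\Pi x)=1\}$.

**Theorem 1.** Let $0<\gamma\le\rho<1$ and $\delta\in(0,1)$. Suppose $n,n'\ge\operatorname{poly}(k,1/\gamma,1/\delta,1/(1-\rho))$. Algorithm 2 runs in polynomial time. With probability at least $1-\delta$, against every attack, its output is $(\mu,\mathcal E)$-accurate with
$$\mu=\frac\gamma\rho+\delta,\qquad\mathcal E=O\!\left(\frac{\rho\sigma_\gamma^2+\zeta^2+\delta\tau^2\|\beta\|^2}{(1-\rho)^2}\right).$$
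The polynomial and the implied constant are universal.

A small-ball condition turns this into a bound on the unrestricted loss. Suppose $x$ has second moments and $\Pr[\langle v,x\rangle^2\ge c\,\mathbb E\langle v,x\rangle^2]\ge c$ for all $v$. For $\gamma\le c/8$, take $\rho=4\gamma/c$ and $\delta\le c/4$. Then $\mu\le c/2$, so the unrestricted loss is at most $2\mathcal E/c^2$. With Gaussian noise its leading term is $O_c(\sigma^2\gamma^2\log(1/\gamma))$. No higher moments of $x$ are needed.

For exact recovery, suppose $x$ lies in a $k$-dimensional subspace $V$ and $y=\langle\beta,x\rangle$. Let $\mathit{MS}$ be the supremum of $\Pr[x\in V']$ over proper subspaces $V'\subset V$. The condition $n_1+\mathit{MS}_{k-1}<n$ of [1] has the population form $\gamma+\mathit{MS}<1$.

**Theorem 2.** Suppose the data are rational, $\gamma+\mathit{MS}\le1-3\delta$, and $n,n'\ge\operatorname{poly}(k,1/\gamma,1/\delta)$. Then a polynomial-time learner recovers $V$ and the restriction of $\beta$ to $V$ exactly, with probability at least $1-2\delta$. If $\gamma+\mathit{MS}>1$, no learner succeeds for all $\beta$ with probability above $1/2+o(1)$ as $n\to\infty$.

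With noise, a small $\rho$ gives high accuracy on a smaller region, and a large $\rho$ gives lower accuracy on a larger one. Intersecting the resulting confidence sets, as in Lepski's method [24], gives one model that meets all these guarantees. Let $D_b$ be the law of $(x,\langle b,x\rangle+e)$.

**Theorem 3.** Suppose $h=0$ and $e\sim N(0,\sigma^2)$ is independent of $x$. Let $0<\delta\le\gamma\le1/4$, with $\delta\tau^2\|\beta\|^2\le\gamma^2\sigma^2$. If $n,n'\ge\operatorname{poly}(k/\delta)$, a polynomial-time learner returns $\hat\beta$ such that, with probability at least $1-\delta$,
$$d_{\mathrm{TV}}(D_{\hat\beta},D_\beta)=O\big(\gamma\log^{3/2}(1/\gamma)\big).$$

## 6 Lower Bounds

### 6.1 Statistical limits

**Proposition 1.** The following hold for every $n$, even if the learner knows the feature distribution and has unlimited time.

(a) Let $\gamma\le\mu\le1/2$ and $k=1$. A learner whose output is $(\mu,\mathcal E)$-accurate with probability $2/3$ on every instance must have $\mathcal E=\Omega(\sigma^2\gamma/\mu)$. If the noise is restricted to be Gaussian, it must have $\mathcal E=\Omega(\sigma^2\gamma^2/\mu)$.

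(b) Consider Gaussian noise and any feature distribution with $\Pr[x\ne0]\ge\gamma$. No learner achieves $d_{\mathrm{TV}}(D_{\hat\beta},D_\beta)<\gamma/20$ with probability $2/3$ for all $\beta$.

Take $\mu=\Theta(\gamma/\rho)$ with $\rho$ bounded away from 1. The term $\rho\sigma_\gamma^2$ in Theorem 1 is then optimal for noise of bounded variance, and optimal up to $\log(2/\gamma)$ for Gaussian noise.

### 6.2 Computational limits

In learning parity with noise (LPN), a secret $s\in\{0,1\}^\ell$ is chosen uniformly. Each sample is a uniform $a\in\{0,1\}^\ell$ with label $(-1)^{\langle a,s\rangle}$, flipped with probability $\eta$. The best known algorithms take time $2^{O(\ell/\log\ell)}$ [19].

**Assumption 1.** For every constant $\eta\in(0,1/2)$, no algorithm running in time $2^{O(\sqrt\ell\log\ell)}$ finds $s$ with probability bounded away from zero.

**Theorem 4.** Fix $\gamma,c,\xi\in(0,1)$. Consider instances with $x\in\{0,1\}^k$, $y=\langle\beta,x\rangle$ and $\|\beta\|\le k^{O(1)}$. Under Assumption 1, no learner using $\operatorname{poly}(k)$ time and samples outputs, with probability $2/3$ on every instance, a circuit $f$ with
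$$\Pr\big[|f(x)-y|<1\big]\ge\tfrac12+c$$
in any of the following settings:

(i) the model of Section 2 with $n'\le k^{1-\xi}$;

(ii) any polynomial $n'$, where the attacker may also insert $\gamma n'$ reference inputs;

(iii) any polynomial number of clean reference inputs, where the attacker may overwrite $\gamma n$ labels.

In (i) and (ii), this holds even when $y\in\{\pm1\}$.

With polynomially many clean reference inputs and insertions only, Theorem 1 predicts these labels to within 1 on all but a $\gamma+O(\delta)$ fraction of inputs.

## 7 Conclusion

Given clean unlabeled inputs, linear regression can be defended against inserted examples in polynomial time, for every feature distribution and with nearly optimal error. Under Assumption 1, both the clean inputs and the restriction to insertions are necessary. We have not optimized the sample size. For fixed accuracy the proof uses $\tilde O(k^5)$ examples of each kind, while Theorem 4 requires only $k^{1-o(1)}$ reference inputs. The right exponent remains open.

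## References

[1] C. Liu, B. Li, Y. Vorobeychik, A. Oprea. Robust high-dimensional linear regression. arXiv:1608.02257, 2016.

[2] M. Jagielski, A. Oprea, B. Biggio, C. Liu, C. Nita-Rotaru, B. Li. Manipulating machine learning: poisoning attacks and countermeasures for regression learning. IEEE S&P, 2018.

[3] Y. Chen, C. Caramanis, S. Mannor. Robust sparse regression under adversarial corruption. ICML, 2013.

[4] A. Klivans, P. Kothari, R. Meka. Efficient algorithms for outlier-robust regression. COLT, 2018.

[5] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.

[6] A. Bakshi, A. Prasad. Robust linear regression: optimal rates in polynomial time. STOC, 2021.

[7] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.

[8] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

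[9] S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. FOCS, 2021.

[10] I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. NeurIPS, 2021.

[11] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.

[12] S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. arXiv:2406.02742, 2024.

[13] A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.

[14] S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[15] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

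[16] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[17] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.

[18] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.

[19] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.

[20] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[21] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[22] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[23] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[24] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.

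## Appendix A. Proof of Lemma 1

Let $\theta=8\tau^2/\delta^2$. Fix $j$, and put $Z=\sum_{i\le j+1}u_iu_i^\top$. Let $w_i$ be the component of $u_i$ orthogonal to the other $j$ points. If $w_i\ne0$, Cauchy–Schwarz gives
$$u_i^\top(\theta I+Z)^{-1}u_i\ge\frac{\langle w_i,u_i\rangle^2}{w_i^\top(\theta I+Z)w_i}=\frac{\|w_i\|^2}{\theta+\|w_i\|^2}.$$
The eigenvalues of $Z$ after the first $k$ sum to at most $\sum_i\|\nu_i\|^2$, where $\nu_i$ is the noise in $u_i$. Hence
$$\sum_iu_i^\top(\theta I+Z)^{-1}u_i=\operatorname{tr}\big(Z(\theta I+Z)^{-1}\big)\le k+\frac1\theta\sum_i\|\nu_i\|^2.$$
By exchangeability,
$$\Pr\big[\|w_{j+1}\|^2>\theta\big]\le\frac{2k}{j+1}+\frac{2\tau^2}\theta\le\frac{\delta^2}2.$$
The point $u_{j+1}$ is a fresh copy of $x$, so this bounds the expectation of $\Pr[x\notin\mathcal N]$.

Next let $g_j$ be the component of $u_{j+1}$ orthogonal to $u_1,\dots,u_j$. These vectors are mutually orthogonal. Bessel's inequality gives
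$$\sum_j\langle\beta,g_j\rangle^2\,1\big[\|g_j\|^2\le\theta\big]\le\theta\|\beta\|^2.$$
Averaging over the $N$ choices of $j$, the second quantity in the lemma has expectation at most $\theta\|\beta\|^2/N\le\delta^2\tau^2\|\beta\|^2/2$. Apply Markov's inequality to both quantities. ∎

## Appendix B. Proofs for Section 4

### B.1 Lemma 2

Let $\tilde\omega_H$ be the weight in the statement, rounded down to a power of two when it is nonzero. Define
$$H_0=\lambda I+U[xx^\top],\qquad H_{j+1}=\lambda I+U[\tilde\omega_{H_j}xx^\top].$$
The update is monotone in the semidefinite order, and $H_1\preceq H_0$. So $H_0\succeq H_1\succeq\dots\succeq\lambda I$. Within $1+d\log_2(\|H_0\|/\lambda)$ steps we reach a $j$ with $\det H_{j+1}\ge\frac12\det H_j$. Take $H=H_j$.

The eigenvalues of $H^{-1}H_{j+1}$ lie in $(0,1]$ and have product at least $1/2$, so each is at least $1/2$. Since $\tilde\omega_H\le\omega\le2\tilde\omega_H$,
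$$H/2\preceq H_{j+1}\preceq S\preceq2H_{j+1}\preceq2H.$$
The first part of (1) follows from $\langle v,x\rangle^2\le\|v\|_H^2\,x^\top H^{-1}x$. For the second, note that $\omega(x)\,x^\top H^{-1}x=L$ whenever $0<\omega(x)<1$. That set therefore has $U$-mass at most $\operatorname{tr}(H^{-1}S)/L\le2d/L=\delta/4$. ∎

### B.2 Lemma 3

**Termination.** In step 3, scale $v$ so that $\|v\|_S=1$, and let $f=\omega\langle v,x\rangle^2$. Then $0\le f\le2L$ and $U[f]\le1$. The choice of $v$ gives
$$P[f]>U[f]+\rho\ge(1+\rho-\alpha)U[f]+\alpha.$$
Write $f=\int_0^{2L}1[f>\theta]\,d\theta$. The maximizing set $F\subseteq K$ must then satisfy
$$P(F)\ge(1+\rho-\alpha)U(F)+\frac{\alpha}{2L}.\tag{6}$$
The removed sets are disjoint and $P$ has mass at most 2. So there are at most $4L/\alpha$ of them.

**Uniform convergence.** Put $q=\lceil4L/\alpha\rceil+3$, $\epsilon_0=\alpha^2/(2L)$ and $\epsilon=\alpha\epsilon_0$. Let $\mathcal F$ consist of all intersections of at most $q$ sets of the form $Q\cup Q'$. Here $Q$ and $Q'$ are each defined by one strict or weak quadratic inequality in $(x,y)$.

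This family has VC dimension $O(qd^2\log q)$ [21]. By the Vapnik–Chervonenkis inequality [22], samples of size $\tilde O(qd^2/\epsilon^2)$ ensure that, with probability $1-\delta$,
$$|C(F)-D(F)|\le\epsilon\quad\text{and}\quad|U(F)-D(F)|\le\epsilon\qquad\text{for all }F\in\mathcal F.\tag{7}$$
For this purpose we regard the reference inputs as having hidden labels. The event (7) does not depend on the attack or on $\lambda$. Assume it from now on.

Let $r=y-\langle\beta,x\rangle$, $s^2=\mathbb Er^2$ and $G=\{r^2\le s^2/\epsilon_0\}$. By Markov's inequality, $D(G^c)\le\epsilon_0$. For any quadratic $p$ and any $\theta\ge0$,
$$\{\omega p>\theta\}=K\cap\{p>\theta\}\cap\{Lp>\theta\,x^\top H^{-1}x\}.$$
Each removal thus intersects $K$ with one set of the form $Q\cup Q'$. It follows that $\{\omega p>\theta\}$ and its intersection with $G$ belong to $\mathcal F$ in every round. Integrating (7) over level sets gives:

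(∗) If $0\le g\le g_{\max}$ and $\{g>\theta\}\in\mathcal F$ for all $\theta\ge0$, then $C[g]$ and $U[g]$ are within $\epsilon g_{\max}$ of $D[g]$.

**Part (a).** By (6) and (7), each removed set satisfies
$$A(F)=P(F)-C(F)\ge(\rho-\alpha)D(F)+\frac\alpha{2L}-3\epsilon\ge(\rho-\alpha)D(F).$$
Summing gives $(\rho-\alpha)D(K^c)\le\gamma$, so $D(K^c)\le(\gamma+\alpha)/\rho$. By (1) and (7), $D(\{0<\omega<1\})\le\delta/4+\epsilon$. These two bounds sum to at most $\gamma/\rho+\delta$.

**Parts (b) and (c).** Let $\mathcal G$ be the set of clean rows in $G$, and put $S_0=\lambda I+C[1_G\,\omega xx^\top]$. For $\|v\|_S=1$ and $f=\omega\langle v,x\rangle^2$, (∗) gives
$$D[f]\le U[f]+2L\epsilon,\qquad C[1_Gf]\ge U[f]-4L\epsilon-2L\epsilon_0\ge U[f]-\alpha.$$
The first inequality proves (b). The second, with the stopping rule, gives
$$(1-\alpha)S\preceq S_0\preceq T\preceq(1+\rho)S.\tag{8}$$
The rows outside $\mathcal G$ therefore contribute $T-S_0\preceq\big(1-\frac{1-\alpha}{1+\rho}\big)T=\kappa T$. Their number is at most $(\gamma+\epsilon_0+\epsilon)n\le2\gamma n$. ∎

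## Appendix C. Proofs for Section 5

### C.1 Lemma 4

Take $M=(b^\circ,1)(b^\circ,1)^\top$, with $M_i=M$ on $\mathcal G$ and $M_i=0$ on $\mathcal B$. This point is feasible and has objective value $\Psi^\circ:=\Psi(b^\circ)$.

Now consider an optimal solution, and put $r_i=y_i-\langle b^\circ,x_i\rangle$. Then
$$\sum_{\mathcal B}a_iz_i^\top M_iz_i\le\Psi^\circ,\qquad\sum_{\mathcal G}a_ir_i^2\,o^\top(M-M_i)o\le\Psi^\circ.\tag{9}$$
The first inequality uses optimality and $|\mathcal B|\le t$. The second holds because the numbers $o^\top(M-M_i)o$ lie in $[0,1]$ and sum to at most $t$.

Define
$$B=J-b^\circ o^\top,\qquad\Omega=BMB^\top,\qquad p_i=B^\top x_i,$$
$$\Delta^2=\operatorname{tr}(T\Omega)=\lambda\operatorname{tr}\Omega+\sum_ia_ip_i^\top Mp_i.$$
Constraint (2) implies $M\succeq Moo^\top M$. Also $BMo=\hat\beta-b^\circ$. Hence $\|\hat\beta-b^\circ\|_T\le\Delta$, and it suffices to bound $\Delta$.

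We have
$$\sum_ia_ip_i^\top(M-M_i)p_i\le\kappa\Delta^2,\qquad\sum_{\mathcal B}a_ip_i^\top M_ip_i\le\sum_{\mathcal B}a_ix_i^\top\Omega x_i\le\kappa\Delta^2.\tag{10}$$
The first inequality is (4), evaluated at the vector formed by stacking the rows of $B$. The second uses $M_i\preceq M$ and the hypothesis on $\mathcal B$. Subtracting both sums from $\Delta^2$ gives
$$Q:=\lambda\operatorname{tr}\Omega+\sum_{\mathcal G}a_ip_i^\top M_ip_i\ge(1-2\kappa)\Delta^2.$$

Next, multiply (5) on the right by $B^\top$ and take the trace. Since $J=B+b^\circ o^\top$, this gives
$$\lambda\operatorname{tr}\Omega+\lambda\,o^\top MB^\top b^\circ+\sum_ia_iz_i^\top M_ip_i=0.$$
Substitute the normal equations $\lambda b^\circ=\sum_{\mathcal G}a_ir_ix_i$, and substitute $z_i=p_i-r_io$ for $i\in\mathcal G$. We obtain
$$Q=-\sum_{\mathcal G}a_ir_i\,o^\top(M-M_i)p_i-\sum_{\mathcal B}a_iz_i^\top M_ip_i.$$
The matrices $M-M_i$ and $M_i$ are positive semidefinite. By Cauchy–Schwarz, (9) and (10), each of the two sums has absolute value at most $\sqrt{\kappa\Psi^\circ}\,\Delta$. Therefore
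$$(1-2\kappa)\Delta^2\le2\sqrt{\kappa\Psi^\circ}\,\Delta,\tag{11}$$
which proves the lemma. ∎

### C.2 Lemma 5

We use the notation of Appendix B.2 and assume (7). Define $s_\gamma$ from $r$ as $\sigma_\gamma$ was defined from $e$. The maximum formula gives $\gamma s^2\le s_\gamma^2\le2\sigma_\gamma^2+2\zeta^2$. Put $\mathcal E_0=\rho s_\gamma^2+\zeta^2+\lambda\|\beta\|^2$.

**Distance from $b^\circ$ to $\beta$.** Let $v=b^\circ-\beta$ and $g=\omega r\langle v,x\rangle$. The normal equations give
$$\|v\|_{S_0}^2=C[1_Gg]-\lambda\langle\beta,v\rangle.$$
By (1), $|g|\le\sqrt{2L}\,|r|\,\|v\|_S$. We bound the right side in four steps.

- Applying (∗) to the positive and negative parts of $1_Gg$ gives $|C[1_Gg]-D[1_Gg]|\le2\epsilon s\sqrt{2L/\epsilon_0}\,\|v\|_S\le\alpha s\|v\|_S$.
- Cauchy–Schwarz gives $|D[1_{G^c}g]|\le s\sqrt{2L\epsilon_0}\,\|v\|_S=\alpha s\|v\|_S$.
- Since $\mathbb E[e\mid x]=0$, Lemma 3(b) gives $|D[g]|=|\mathbb E[\omega h\langle v,x\rangle]|\le\sqrt2\,\zeta\|v\|_S$.
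- Since $S\succeq\lambda I$, we have $\lambda|\langle\beta,v\rangle|\le\sqrt\lambda\,\|\beta\|\,\|v\|_S$.

Now $\alpha^2s^2\le\gamma^2s^2\le\rho s_\gamma^2$. Together with (8), these bounds give $\|v\|_S^2=O(\mathcal E_0)$.

**The trimmed loss.** Let $\theta$ attain the minimum defining $s_\gamma^2$. Using $a_i\le1/n$ and (∗),
$$\Psi(\beta)\le2\gamma\theta+C[1_G(r^2-\theta)_+]\le2s_\gamma^2+\epsilon s^2/\epsilon_0\le3s_\gamma^2.$$
Hence $\Psi(b^\circ)\le2\Psi(\beta)+2\|v\|_{S_0}^2\le6s_\gamma^2+O(\mathcal E_0)$.

We have $\kappa\le2\rho$ and $1-2\kappa\ge(1-\rho)/3$. Lemma 4 and (8) now give $\|\hat\beta-b^\circ\|_S^2=O(\mathcal E_0/(1-\rho)^2)$. The triangle inequality finishes the proof. ∎

### C.3 Theorem 1

Condition on step 1 and assume the conclusion of Lemma 1. The mapped clean rows and reference inputs are independent samples in dimension at most $2N$. They follow the label model with parameter $\Pi\beta$, noise $1_{\mathcal N}e$ and misspecification $1_{\mathcal N}(h+\langle\beta,x-\Pi x\rangle)$.

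The new noise has conditional mean zero, and its value of $\sigma_\gamma$ is no larger. The new misspecification has second moment at most $2\zeta^2+2\delta\tau^2\|\beta\|^2$.

Lemmas 1 and 3(a) give $\Pr[x\notin\mathcal R]\le\gamma/\rho+\delta$. For any $b$ in the range of $\Pi$,
$$\langle b-\beta,x\rangle=\langle b-\Pi\beta,\Pi x\rangle-\langle\beta,x-\Pi x\rangle.$$
So Lemmas 1 and 3(b) give
$$\mathbb E\big[1_{\mathcal R}\langle b-\beta,x\rangle^2\big]\le4\|b-\Pi\beta\|_S^2+2\delta\tau^2\|\beta\|^2.\tag{12}$$
Take $b=\hat\beta$ and apply Lemma 5. ∎

### C.4 Theorem 2

A fresh input lies outside any fixed proper subspace of $V$ with probability at least $3\delta$. So polynomially many reference inputs span $V$ with probability $1-\delta$. Delete the training rows outside $V$, all of which are poison. Identify $V$ with $\mathbb R^k$ through the lexicographically first $k$ coordinates that parametrize it.

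Run Algorithm 1 and the program with $\rho=\gamma/(\gamma+\delta)$. Lemma 3 gives $\Pr[\omega<1]\le\gamma+2\delta$. For every $v\ne0$, the set $\{\omega=1,\ \langle v,x\rangle^2>0\}$ therefore has probability at least $\delta>\epsilon$. By (7), it contains a reference input and a clean row. Thus the reference inputs of weight one span $\mathbb R^k$, and so do the clean rows.

Let $\mathcal L$ be the bit length of the data. It follows that $S\succeq2^{-\operatorname{poly}(\mathcal L)}I$, whatever $\lambda$ is. It also follows that $\beta$ solves a nonsingular linear system drawn from the data, so it has bit length $\operatorname{poly}(\mathcal L)$. Lemma 5 with $\sigma=\zeta=0$ gives $\|\hat\beta-\beta\|^2\le2^{\operatorname{poly}(\mathcal L)}\lambda$. For a sufficiently small $\lambda=2^{-\operatorname{poly}(\mathcal L)}$, continued fractions recover each coordinate of $\beta$ exactly [23].

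The converse follows the argument of [1, Theorem 1]. There is a nonzero $v\in V$ with $\Pr[\langle v,x\rangle\ne0]<\gamma$. Let the true model be $\beta$ or $\beta+v$. For each clean row on which the two disagree, the attacker inserts a copy labeled by the other model, and then sorts the rows. This fits the budget with probability $1-o(1)$ and produces the same data in both cases. ∎

### C.5 Theorem 3

Let $j_0=\lfloor\log_2(1/\gamma)\rfloor$. Run step 1 of Algorithm 2 once. For $j=1,\dots,j_0$, run steps 2 and 3 with $\rho=2^{-j}$ and accuracy $\delta/(2j_0)$, obtaining $\hat\beta_j$, $S_j$ and $\mathcal R_j$.

Since $\delta\tau^2\|\beta\|^2\le\gamma^2\sigma^2\le2^{-j}\sigma_\gamma^2$, with probability $1-\delta$ we have, for all $j$,
$$\Pr[x\notin\mathcal R_j]\le2^{j+1}\gamma,\qquad2^j\|\hat\beta_j-\Pi\beta\|_{S_j}^2=O(\sigma_\gamma^2).$$
Return the minimizer $\hat\beta$ of the convex function $\max_j2^j\|b-\hat\beta_j\|_{S_j}^2$ over the range of $\Pi$. Its value is at most the value at $\Pi\beta$. The triangle inequality and (12) give
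$$\mathbb E\big[1_{\mathcal R_j}\langle\hat\beta-\beta,x\rangle^2\big]=O(2^{-j}\sigma_\gamma^2)\qquad\text{for every }j.$$

Let $Y_j=\mathcal R_j\setminus\bigcup_{i>j}\mathcal R_i$. Then $\Pr[Y_j]\le2^{j+2}\gamma$. For $j<j_0$ this holds because $Y_j$ misses $\mathcal R_{j+1}$, and for $j=j_0$ the bound exceeds 1. By Cauchy–Schwarz,
$$\mathbb E\big[1_{Y_j}|\langle\hat\beta-\beta,x\rangle|\big]=O(\sqrt\gamma\,\sigma_\gamma).$$
The sets $Y_j$ cover $\mathcal R_1$, whose complement has probability at most $4\gamma$. Hence
$$d_{\mathrm{TV}}(D_{\hat\beta},D_\beta)\le\mathbb E\min\Big\{1,\frac{|\langle\hat\beta-\beta,x\rangle|}\sigma\Big\}\le4\gamma+O\Big(\frac{j_0\sqrt\gamma\,\sigma_\gamma}{\sigma}\Big)=O\big(\gamma\log^{3/2}(1/\gamma)\big).\qquad∎$$

## Appendix D. Proofs for Section 6

### D.1 Proposition 1

Take two laws with the same feature distribution and total variation distance at most $\gamma/10$. Couple their clean samples optimally, row by row. By Markov's inequality, at most $\gamma n$ pairs differ with probability at least $0.9$. In each case the attacker inserts the other member of every differing pair and sorts the rows. The learner then sees identical data. If no output is acceptable for both laws, it fails under one of them with probability at least $0.45$.

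For (a), let $x=1$ with probability $2\mu$ and $x=0$ otherwise. An acceptable region must contain $1$. If the two coefficients differ by $b$, any output has error at least $\mu b^2/2$ under one of the laws. Put $p=\gamma/(20\mu)$.

- For Gaussian noise, use the coefficients $0$ and $\sigma p$. The error is at least $\sigma^2\gamma^2/(800\mu)$.
- For bounded variance, let the first law have $y=0$. In the second, when $x=1$, change $y$ to $\sigma\sqrt{10/\gamma}$ with probability $p$. Its noise variance is at most $\sigma^2$ and its coefficient is $p\sigma\sqrt{10/\gamma}$. The error is at least $\sigma^2\gamma/(80\mu)$.

For (b), a generic $v$ has $\Pr[\langle v,x\rangle\ne0]\ge\gamma$. By continuity, some multiple $b$ of $v$ has $d_{\mathrm{TV}}(D_0,D_b)=\gamma/10$. Use this pair. ∎

### D.2 Theorem 4

We use the Goldreich–Levin theorem [20]. Given query access to $g:\{0,1\}^\ell\to\{\pm1\}$ and a constant $c'>0$, one can compute in polynomial time a list of constant size. With probability at least $1/2$, it contains every $s$ for which $g(a)=(-1)^{\langle a,s\rangle}$ on at least a $1/2+c'$ fraction of inputs. To contradict Assumption 1, it therefore suffices to build such a $g$ with constant probability.

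**Linearizing a parity.** Let $\eta=\min(\gamma,c)/100$ and $w=\lceil\sqrt{\ell\ln(2/\eta)}\rceil$. Define
$$W_s=\big\{a:\big|\langle a,s\rangle-|s|/2\big|\le w\big\},$$
where the inner product is over the integers. By Hoeffding's inequality, $\Pr[a\notin W_s]\le\eta$. On $W_s$ the inner product takes at most $2w+1$ values. So some polynomial in $\langle a,s\rangle$ of degree at most $2w$ equals $(-1)^{\langle a,s\rangle}$ there.

Write this polynomial as $\langle\beta_s,\phi(a)\rangle$, where $\phi(a)$ lists the multilinear monomials of degree at most $2w$. There are $k_0=2^{\Theta(\sqrt\ell\log\ell)}$ such monomials. The nonzero coefficients are finite differences of the interpolating polynomial, so Lagrange's formula bounds them by $\ell^{O(w)}=k_0^{O(1)}$.

Call an LPN sample *good* if $a\in W_s$ and its label is not flipped. This has probability at least $1-2\eta$.

**Setting (ii).** The clean law is that of $(\phi(a),(-1)^{\langle a,s\rangle})$ with $a$ uniform in $W_s$. Give the learner $n+\lfloor\gamma n\rfloor$ LPN samples mapped through $\phi$. By Markov's inequality, at least $n$ are good with probability at least $0.96$. Conditioned on this, the first $n$ good samples are independent draws from the clean law, and the others form a valid attack.

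Generate the reference inputs in the same way from uniform $a$. When the learner succeeds, $\operatorname{sign}f(\phi(a))$ agrees with the parity on at least a $(1/2+c)(1-\eta)\ge1/2+c/2$ fraction of the cube.

**Setting (iii).** Let $a$ be uniform on the whole cube, with clean label $\langle\beta_s,\phi(a)\rangle$. Clean reference inputs can be generated without knowing $s$. Only samples that are not good can have a wrong label. So $n$ LPN samples form a valid attack with probability at least $0.98$. A successful learner gives agreement at least $1/2+c-\eta$.

**Setting (i).** Use $Z=k_0^{\lceil2/\xi\rceil}$ blocks of coordinates, with independent uniform secrets $s_1,\dots,s_Z$. Thus $k=Zk_0$. A clean example is a uniform pair $(j,a)$ conditioned on $a\in W_{s_j}$. Its feature vector is $\phi(a)$ in block $j$ and zero elsewhere, and its label is $(-1)^{\langle a,s_j\rangle}$.

Place the LPN challenge in a uniformly random block $j^*$, and choose the other secrets ourselves. Generate the training set as in (ii), drawing a uniform block for each row. Generate the reference inputs by rejection sampling, and abort if block $j^*$ is ever drawn. The probability of aborting is at most $2n'/Z\le2k_0k^{-\xi}=o(1)$.

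In the experiment that never aborts, $j^*$ is independent of the secrets and the learner's output. A successful learner has average agreement at least $1/2+c/2$ over the blocks. Hence at least a $c/2$ fraction of the blocks have agreement at least $1/2+c/4$. Block $j^*$ is among them with constant probability.

All three reductions run in time $\operatorname{poly}(k_0)=2^{O(\sqrt\ell\log\ell)}$, contradicting Assumption 1. ∎

## Appendix E. Numerical Precision

Let the data and parameters be rational, with total bit length $\mathcal L$. In the range of $\Pi$, use a rational orthogonal basis with lengths in $[1,2]$. This changes only constants.

Algorithm 1 uses exact linear algebra. Symmetric Gaussian elimination finds $v$, which need not be normalized. It suffices to try $\theta=0$ and the values attained at data points. The rounded weights in Lemma 2 have polynomial bit length because $H_j\succeq\lambda I$. Each round starts again from the data, so bit lengths do not accumulate.

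For the program, $\|b^\circ\|\le2^{\operatorname{poly}(\mathcal L)}$, so we may add a bound $\operatorname{tr}M\le2^{\operatorname{poly}(\mathcal L)}$. Together with (2), this defines a bounded convex set with an explicit relative interior ball. Move the violations of (3)–(5) into the objective with an exponentially large penalty.

For any $\varepsilon\in(0,1)$, the ellipsoid method [23] then finds, in time $\operatorname{poly}(\mathcal L,\log(1/\varepsilon))$, a point that satisfies (2), violates (3)–(5) by at most $\varepsilon$, and has objective at most $\Psi^\circ+\varepsilon$. The proof of Lemma 4 gives (11) with an extra additive term $2^{\operatorname{poly}(\mathcal L)}\sqrt\varepsilon$. The resulting error in $\hat\beta$ can therefore be made smaller than $2^{-b}$ in time $\operatorname{poly}(\mathcal L,b)$. This suffices for the rounding in Theorem 2.
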